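\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{\bf Extremum Seeking with Balanced High-Order Lie Brackets:
Global Exponential Estimates for Costs of Known Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order Lie bracket extremum seeking is known to give semi-global practical exponential stability at flat minima. This paper makes the estimate global and, when the minimal value of the cost is known, removes the residual error. The cost is assumed to be comparable to $\|x-x^*\|^m$ on $\R^n$ for a known even $m$, to have a bounded $m$-th derivative, and to satisfy the sign condition on derivatives of order $m-1$ used in earlier work. We construct generating functions of the size of the $m$-th root of the cost whose brackets add up exactly to these derivatives. One sufficiently small dither period $\eps$ then serves all initial states. If a known lower bound of the cost misses the minimal value by $\Delta\ge0$, the trajectories approach a ball of radius $O((\eps\Delta)^{1/m})$ at an exponential rate independent of $\Delta$. For $\Delta=0$ this is global exponential stability in the sense of Lyapunov, which solves a problem posed by Grushkovskaya and Eisa. We also prove that, for $m\ge4$, their scalar single-bracket designs cannot have vanishing amplitudes. Finally, under bounds on derivatives up to order $2m$, we replace the sign condition by a lower bound on the gradient.
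\end{abstract}

\section{Introduction}
We study extremum seeking (ES) systems of the control-affine form
\begin{equation}\label{sys}
\dot x=\sum_{k=1}^{n_u}g_k(J(x))\,u_k^\eps(t)\,e_{i_k},\qquad x(t_0)=x^0\in\R^n .
\end{equation}
Here $J$ is a cost function of which only the current value is measured, $e_1,\dots,e_n$ is the standard basis, the $g_k$ are scalar generating functions, and the $u_k^\eps$ are $\eps$-periodic dithers. The task is to drive $x$ to the unknown minimizer $x^*$. For suitable dithers and small $\eps$, the solutions of~\eqref{sys} follow a Lie bracket system (LBS), whose right-hand side is a sum of brackets of the fields $g_k(J)e_{i_k}$.

First-order brackets produce gradient-like flows~\cite{Durr13}, and for them much more than practical stability is known. If $J^*=J(x^*)$ is available, generating functions that vanish at $J^*$ give exponential stability in the sense of Lyapunov~\cite{SD17,GZE18}. By rescaling the gradient, \cite[Theorem~3.II]{GZE18} also covers flat minima of known degree, provided that $J^*$ is known exactly and $J$ has no other critical point. Global results for first-order approximations are given in~\cite{AP24,WGE24}. Exact convergence without knowledge of $J^*$ has been obtained with additional controller states or nonperiodic gains~\cite{AT21,YDK25}, that is, outside the class~\eqref{sys}.

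Longer brackets contain higher derivatives of the cost~\cite{Labar19,PE23}. Grushkovskaya and Eisa~\cite{GE25} used them to realize the LBS $\dot{\bar x}=-cJ^{(m-1)}(\bar x)$ for scalar costs with $J-J^*\sim|x-x^*|^m$, and obtained semi-global practical exponential stability. They later gave sinusoidal dithers for every $m$ and a multivariable extension~\cite{GE26a}, and combined brackets of several lengths so that one controller handles several degrees~\cite{GE26b}. A discrete-time counterpart is studied in~\cite{NC26}.

\textbf{Motivation \& contributions.}
In~\cite{GE25,GE26a,GE26b}, the admissible period depends on the size of the initial error, and the oscillations persist even if $J^*$ is known. Finding high-order generating vector fields with vanishing amplitudes, and proving exponential stability in the sense of Lyapunov for them, is left open in~\cite[Remark~1]{GE25} and again in~\cite[Remark~5]{GE26a}. We solve this problem and obtain a global estimate at the same time. In all our results, the even degree $m$ is known.

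The main result, Theorem~\ref{thm:main}, concerns the multivariable costs of~\cite{GE26a} on $\R^n$, with the additional requirement that $D^mJ$ be bounded. It provides a system~\eqref{sys} with the same LBS as in~\cite{GE25,GE26a} for which, at every sufficiently small fixed $\eps$,
\[
\|x(t)-x^*\|\le(1+C\eps^{1/m})\|x^0-x^*\|e^{-\lambda(t-t_0)}+C\eps^{1/m}\rho
\quad\text{for all }x^0\in\R^n,\ t\ge t_0 .
\]
The constant $\rho$ can be made zero when $J^*$ is known. The theorem admits costs with spurious local minima, for which no first-order LBS is globally asymptotically stable.

The design needs a sum of brackets. Theorem~\ref{thm:rigid} shows that, for $m\ge4$, the single-bracket relation imposed in~\cite{GE25} excludes vanishing amplitudes. Theorem~\ref{thm:all} identifies all vector fields that our class of generating functions can produce. As an application, Theorem~\ref{thm:nosign} gives a global estimate without any sign condition on higher derivatives, for $C^{2m}$ costs with suitable derivative bounds and $\|\nabla J\|\ge\kappa\|x-x^*\|^{m-1}$.

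\section{Preliminaries}

\subsection{Notations}\label{sec:not}
We write $L_XY=(DY)X$, $[X,Y]=L_XY-L_YX$ and $\operatorname{ad}_XY=[X,Y]$, and extend these operations bilinearly to complex-valued fields. A \emph{bracket of length $\ell$} is an iterated bracket with $\ell$ entries and any nesting; for $\ell=1$ it is a single field. Further, $\partial_i=\partial/\partial x_i$, the letter $\sigma$ denotes a multi-index, and $\|D^kJ\|$ is the norm of the $k$-linear form $D^kJ$.

An even integer $m\ge2$ is fixed throughout. We assume that any available guess of the minimal value has been subtracted from the measurement. Thus $J^*=0$ means that the minimal value is known, and $J^*\ge0$ means that a lower bound is known. For a design parameter $\delta\ge0$, put
\[
w(z)=(\delta^2+z^2)^{1/(2m)},\qquad \rho=w(J^*).
\]
As a function on $\R^n$, $w$ stands for $w(J(x))$.

For $\mu\in\R$, let $S^\mu$ be the set of real functions $a(z)$, depending also on $\delta$, that are smooth in $z$ where $w(z)>0$ and satisfy there
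\[
|a^{(j)}(z)|\le C_j\,w(z)^{\mu-jm},\qquad j=0,1,\dots,
\]
with $C_j$ independent of $z$ and $\delta$. Then $1\in S^0$, $z\in S^m$, $S^\mu S^{\mu'}\subset S^{\mu+\mu'}$, and differentiation maps $S^\mu$ into $S^{\mu-m}$. For $p\in\mathbb C$, the function $w^p$ is homogeneous of degree $p/m$ in $(z,\delta)$ and smooth away from the origin. Hence its real and imaginary parts lie in $S^{\operatorname{Re}p}$.

Let $\cP_k^\mu$ be the linear span of the expressions
\[
c(J)\,\partial^{\sigma_1}J\cdots\partial^{\sigma_q}J,\qquad q\ge0,\quad |\sigma_r|\ge1,\quad \sum_r|\sigma_r|=k,\quad c\in S^{\mu-qm}.
\]
Identities between such expressions are meant for all $\delta\ge0$ and all sufficiently smooth $J$, at the points where $w>0$. The product and chain rules give
\begin{equation}\label{rules}
\cP_k^\mu\,\cP_{k'}^{\mu'}\subset\cP_{k+k'}^{\mu+\mu'},\qquad \partial_i\cP_k^\mu\subset\cP_{k+1}^\mu .
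\end{equation}

\subsection{Lie bracket approximations}
Let $\cD$ be a column of $n$ homogeneous differential operators of order $m-1$ with constant real coefficients. Up to a positive gain, the choice in~\cite{GE25,GE26a} is $\cD=(\partial_1^{m-1},\dots,\partial_n^{m-1})^T$.

\begin{assumption}\label{as1}
$J\in C^m(\R^n;\R)$, and there are $x^*\in\R^n$ and $\alpha_1,\alpha_2,\beta,K_0>0$ for which the following hold on $\R^n$:
\begin{itemize}
\item[A1.1)] $\alpha_1\|x-x^*\|^m\le J(x)-J^*\le\alpha_2\|x-x^*\|^m$;
\item[A1.2)] $(x-x^*)^T\cD J(x)\ge\beta\|x-x^*\|^2$;
\item[A1.3)] $\|D^mJ(x)\|\le K_0$.
\end{itemize}
\end{assumption}

Conditions A1.1) and A1.2) come from~\cite{GE25,GE26a}. Condition A1.3) strengthens the linear bound on $\|\cD J\|$ imposed there, and holds automatically on compact sets. For $n=1$, Theorems~1 and~2 of~\cite{GE25} require generating functions, not necessarily distinct, such that
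\begin{equation}\label{single}
\big[\dots\big[[g_1\circ J,g_2\circ J],g_3\circ J\big],\dots,g_m\circ J\big]=-cJ^{(m-1)},\qquad c>0 .
\end{equation}
The two-input case is $g_2=\dots=g_m$.

Like~\cite{GZE18,GE25}, we use the Chen--Fliess expansion~\cite{La95}. Let a solution of $\dot x=\sum_ku_k(t)X_k(x)$ stay, for $t\in[0,\tau]$, in an open set where the $X_k$ are of class $C^\ell$. Repeated integration gives
\begin{equation}\label{CF}
x(\tau)=x(0)+\sum_{r=1}^{\ell}\sum_{k_1,\dots,k_r}L_{X_{k_1}}\cdots L_{X_{k_{r-1}}}X_{k_r}(x(0))
\int_{0<s_1<\dots<s_r<\tau}\prod_{j=1}^r u_{k_j}(s_j)\,ds+R,
\end{equation}
\[
\|R\|\le\Big(\int_0^\tau\sum_k|u_k|\,dt\Big)^{\ell+1}
\max_{k_1,\dots,k_{\ell+1}}\ \max_{0\le t\le\tau}\|L_{X_{k_1}}\cdots L_{X_{k_\ell}}X_{k_{\ell+1}}(x(t))\| .
\]

\subsection{Main idea}
The standard solution of~\eqref{single} has one entry proportional to $J$ and $m-1$ constant entries. For $J=x^m$, the former is too large at infinity and the latter are too large at the minimum. It would be better to have $m$ entries of size $J^{1/m}=|x|$, because the remainder in~\eqref{CF} would then be proportional to $|x|$. Morin, Pomet and Samson~\cite{MPS99} use homogeneity in this way to stabilize driftless systems by state feedback. Here only $J$ is measured, and inserting powers of $J$ into a bracket creates many unwanted products of its derivatives.

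We cancel these terms by interpolation. Multiply the entries by powers of $w$ whose exponents are proportional to a complex number $\zeta$ and sum to zero. The bracket becomes a \emph{polynomial} in $\zeta$. At $\zeta=0$ it is the desired field, and on the line $\operatorname{Re}\zeta=1$ every entry has size at most $w$. Finitely many values on this line determine the value at zero.

\section{Main results}

\subsection{Balanced generating vector fields}\label{sec:design}
We call a bracket \emph{balanced} if each of its entries has the form $g(J)e_i$ with $g\in S^1$. Such entries and brackets are set to zero where $w=0$.

\begin{lemma}\label{lem:bal}
Let $B(X_1,\dots,X_\ell)$ be a bracket of the fields $X_r=a_r(J)e_{i_r}$, where $a_r\in S^{\mu_r}$ and $\mu_1+\dots+\mu_\ell=\ell$. For any distinct $\zeta_1,\dots,\zeta_\ell\in\mathbb C$ with real part $1$,
\begin{equation}\label{interp}
B(X_1,\dots,X_\ell)=\sum_{j=1}^{\ell}b_j\,B\big(w^{(1-\mu_1)\zeta_j}X_1,\dots,w^{(1-\mu_\ell)\zeta_j}X_\ell\big),\qquad
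b_j=\prod_{k\ne j}\frac{\zeta_k}{\zeta_k-\zeta_j}.
\end{equation}
In particular, $B(X_1,\dots,X_\ell)$ is a finite sum of balanced brackets of length $\ell$.
\end{lemma}

\begin{proof}
For $p,q\in\mathbb C$,
\[
[w^pX,w^qY]=w^{p+q}\big([X,Y]+q\,(L_X\ln w)Y-p\,(L_Y\ln w)X\big).
\]
By induction on the length, $B(w^{p_1}X_1,\dots,w^{p_\ell}X_\ell)$ is therefore $w^{p_1+\dots+p_\ell}$ times a polynomial in $(p_1,\dots,p_\ell)$ of degree at most $\ell-1$, with vector fields as coefficients. Take $p_r=(1-\mu_r)\zeta$. These exponents sum to zero, so the bracket is a polynomial in $\zeta$ of degree at most $\ell-1$. Formula~\eqref{interp} is Lagrange's formula for its value at $\zeta=0$.

Since $\operatorname{Re}\zeta_j=1$, the real and imaginary parts of $w^{(1-\mu_r)\zeta_j}a_r$ lie in $S^1$. Expanding~\eqref{interp} by multilinearity and taking real parts proves the last claim.
\end{proof}

We have $(\partial_{j_1}\cdots\partial_{j_{m-1}}J)e_i=\operatorname{ad}_{e_{j_1}}\cdots\operatorname{ad}_{e_{j_{m-1}}}(Je_i)$. Lemma~\ref{lem:bal} with $(\mu_r)=(0,\dots,0,m)$ turns this into
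\begin{equation}\label{explicit}
(\partial_{j_1}\cdots\partial_{j_{m-1}}J)\,e_i=\sum_{r=1}^m b_r\,
\operatorname{ad}_{w^{\zeta_r}e_{j_1}}\cdots\operatorname{ad}_{w^{\zeta_r}e_{j_{m-1}}}\big(Jw^{-(m-1)\zeta_r}e_i\big).
\end{equation}
Choose the nodes $1\pm\mathrm{i}j$, $j=1,\dots,m/2$. Then $-\cD J$ is a real linear combination of balanced brackets of length $m$ that involve only the following $2m$ functions, which we denote by $G_1,\dots,G_{2m}$:
\begin{equation}\label{gen}
\begin{gathered}
w\cos(j\ln w),\qquad w\sin(j\ln w),\\
z\,w^{1-m}\cos\big((m-1)j\ln w\big),\qquad z\,w^{1-m}\sin\big((m-1)j\ln w\big).
\end{gathered}
\end{equation}
The coefficients of this combination depend only on $\cD$. For $m=2$, $\delta=0$ and $z>0$, the functions~\eqref{gen} are those of Suttner and Dashkovskiy~\cite{SD17}, up to a constant factor in the phase.

To excite a sum of brackets, we use the classical commutators of flows~\cite{MM92}; see~\cite{NC26} for a related use in optimization. A \emph{move} $(X,\tau)$ follows the flow of $X$ for the signed time $\tau$. For $s>0$, assign to each bracket a sequence of moves by
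\[
\Gamma_s(cX)=(X,cs),\qquad
\Gamma_s([B',B''])=\Gamma_s(B')\,\Gamma_s(B'')\,\Gamma_s(B')^{-1}\,\Gamma_s(B'')^{-1}.
\]
Here $cX$ is an entry with a constant factor $c$, moves are executed from left to right, and inversion reverses their order and signs. The Chen--Fliess series of a sequence of moves is the ordered formal product of the series $\exp(\tau L_X)$, applied to the identity map. For formal series, we have $E_1E_2E_1^{-1}E_2^{-1}=1+(E_1E_2-E_2E_1)E_1^{-1}E_2^{-1}$. By induction, if $B$ has length $\ell$, the series of $\Gamma_s(B)$ is thus
\begin{equation}\label{formal}
1+s^\ell L_B+\text{products of more than $\ell$ operators }L_X .
\end{equation}

Now let $F=\sum_\nu B_\nu$ be a finite sum of balanced brackets of lengths $\ell_\nu$, with numerical coefficients absorbed into the entries. Concatenate the sequences $\Gamma_{\eps^{1/\ell_\nu}}(B_\nu)$ and divide $[0,\eps]$ into equal subintervals, one for each move. On the subinterval of a move $(X,\tau)$, let the input that multiplies $X$ be a fixed smooth bump, rescaled to have integral $\tau$, and let all other inputs vanish. A field that occurs in brackets of different lengths receives one input for each length. After periodic extension, we obtain a system~\eqref{sys} with
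\[
u_k^\eps(t)=\eps^{1/\ell(k)-1}v_k(t/\eps),
\]
where $\ell(k)$ is the length served by the $k$-th input. The $v_k$ are smooth, $1$-periodic and independent of $\eps$, $\delta$ and $J$. They have zero mean if $\ell(k)\ge2$. We call this the \emph{ES system associated with $F$}.

\subsection{Global exponential stability}
For balanced brackets, global exponential stability passes from the LBS to the ES system, up to an error proportional to $\rho$.

\begin{lemma}\label{lem:transfer}
Let $F$ be a finite sum of balanced brackets of lengths at most $N$. Let $J\in C^N(\R^n;\R)$ be such that $w>0$ on $\R^n\setminus\{x^*\}$ and
\begin{equation}\label{growth}
\|D^kJ\|\le Kw^{m-k},\qquad k=1,\dots,N,\quad\text{wherever }w>0 .
\end{equation}
Suppose that every solution of $\dot{\bar x}=F(\bar x)$ satisfies $\|\bar x(t)-x^*\|\le M\|\bar x(0)-x^*\|e^{-\beta t}$ for $t\ge0$, where $M\ge1$ and $\beta>0$. Then, for each $\lambda\in(0,\beta)$, there are $\bar\eps,C>0$ such that the solutions of the associated ES system exist for all $t\ge t_0$ and satisfy
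\[
\|x(t)-x^*\|\le(M+C\eps^{1/N})\|x^0-x^*\|e^{-\lambda(t-t_0)}+C\eps^{1/N}\rho
\]
for all $\eps\in(0,\bar\eps]$, $t_0\in\R$ and $x^0\in\R^n$. The constants depend only on $K,M,\beta,\lambda$ and the chosen brackets and dithers, and not on $\delta$.
\end{lemma}

\begin{proof}
Let $x^*=0$, $\eps\le1$ and $\eta=\eps^{1/N}$. The letter $C$ denotes varying constants with the stated dependence.

\emph{Step 1: bounds on the vector fields.}
By~\eqref{growth}, each $P\in\cP_k^\mu$ with $k\le N$ satisfies $|P|\le C_Pw^{\mu-k}$. By~\eqref{rules}, a bracket or an iterated Lie derivative formed from $\ell$ of the fields $X_k=g_k(J)e_{i_k}$ has components in $\cP_{\ell-1}^\ell$, and their first derivatives lie in $\cP_\ell^\ell$. Such a field is therefore bounded by $Cw$ if $\ell\le N+1$, and its derivative is bounded by $C$ if $\ell\le N$. Likewise, $\|\nabla w\|\le C$.

Since $w$ is continuous and vanishes at most at one point, $w$, $X_k$, $B_\nu$ and $F$ are globally Lipschitz. Solutions are thus unique and defined for all times. If $\rho=0$, the origin is an equilibrium that no other solution reaches. Hence it suffices to consider solutions in $\{w>0\}$, where the $X_k$ are of class $C^N$. The stability hypothesis gives $F(0)=0$. With $r(x)=\|x\|+\rho$, we conclude that
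\begin{equation}\label{lin}
w\le Cr(x),\qquad \|F(x)\|\le C\|x\| .
\end{equation}

\emph{Step 2: one period.}
The integral of $\sum_k|u_k^\eps|$ over an interval of length $\eps$ is at most $C\eta$. Along a solution, $\|\dot x\|+|\dot w|\le Cw\sum_k|u_k^\eps|$. Gronwall's inequality and~\eqref{lin} give, for $t'\le t\le t'+\eps$,
\begin{equation}\label{osc}
w(J(x(t)))\le Cr(x(t')),\qquad \|x(t)-x(t')\|\le C\eta\,r(x(t')).
\end{equation}
Put $x_j=x(j\eps)$, and let $\xi$ be the state at which the moves for $B_\nu$ begin during $[j\eps,(j+1)\eps]$. Apply~\eqref{CF} with $\ell=\ell_\nu$. By~\eqref{formal}, Step~1 and~\eqref{osc}, these moves displace the state by $\eps B_\nu(\xi)$, up to an error of norm at most $C\eps^{1+1/\ell_\nu}r(x_j)$. Moreover, $\|B_\nu(\xi)-B_\nu(x_j)\|\le C\eta\,r(x_j)$. Summation over $\nu$ yields
\begin{equation}\label{step}
\|x_{j+1}-x_j-\eps F(x_j)\|\le C\eps\eta\,r(x_j).
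\end{equation}

\emph{Step 3: a finite horizon.}
Fix $T>0$ and let $\bar x$ solve the LBS with $\bar x(t_0)=x^0$. By~\eqref{lin} and~\eqref{step}, $r(x_{j+1})\le(1+C\eps)r(x_j)$. Together with~\eqref{osc}, this gives $r(x(t))\le C_Tr(x^0)$ on $[t_0,t_0+T]$.

Since $\|\dot{\bar x}\|\le C\|x^0\|$ and $F$ is Lipschitz, the points $\bar x_j=\bar x(j\eps)$ satisfy $\|\bar x_{j+1}-\bar x_j-\eps F(\bar x_j)\|\le C\eps^2\|x^0\|$. Within the horizon, the distances $d_j=\|x_j-\bar x_j\|$ therefore obey
\[
d_{j+1}\le(1+C\eps)d_j+C_T\eps\eta\,r(x^0).
\]
For the first $j$ with $j\eps\ge t_0$, estimate~\eqref{osc} gives $d_j\le C\eta\,r(x^0)$. We iterate at most $T/\eps$ times and use~\eqref{osc} on the incomplete periods. After enlarging $C_T$, we get
\begin{equation}\label{close}
\|x(t)-\bar x(t)\|\le C_T\,\eta\,(\|x^0\|+\rho),\qquad t_0\le t\le t_0+T,
\end{equation}
for all $t_0$ and $x^0$.

\emph{Step 4: iteration.}
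We finish with the usual finite-horizon argument of averaging theory (cf.~\cite{AP99,WGE24}). Choose $T$ with $Me^{-\beta T}\le\frac12e^{-\lambda T}$, and then $\bar\eps\le1$ with $C_T\bar\eps^{1/N}\le\frac12e^{-\lambda T}$. Apply~\eqref{close} from each time $t_0+jT$. The numbers $a_j=\|x(t_0+jT)\|$ satisfy $a_{j+1}\le e^{-\lambda T}a_j+C_T\eta\rho$, so that
\[
a_j\le e^{-\lambda jT}a_0+\frac{C_T\eta\rho}{1-e^{-\lambda T}} .
\]
For $0\le\tau\le T$, estimate~\eqref{close} also gives
\[
\|x(t_0+jT+\tau)\|\le\big(M+C_Te^{\lambda T}\eta\big)e^{-\lambda\tau}a_j+C_T\eta\rho .
\]
The last two inequalities prove the lemma.
\end{proof}

With the functions~\eqref{gen}, the ES system associated with $F=-\cD J$ reads
\begin{equation}\label{main}
\dot x_i=\eps^{1/m-1}\sum_{k=1}^{2m}G_k(J(x))\,v_{ik}(t/\eps),\qquad i=1,\dots,n .
\end{equation}
Its LBS and the scaling of its dithers are the same as in~\cite{GE25,GE26a}.

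\begin{theorem}\label{thm:main}
Let $J$ satisfy Assumption~\ref{as1}, and let $\delta,\theta\ge0$ be such that $J^*\ge-\theta\delta$. For each $\lambda\in(0,\beta)$, there are $\bar\eps,C>0$ such that, for all $\eps\in(0,\bar\eps]$, $t_0\in\R$ and $x^0\in\R^n$, the solution of~\eqref{main} exists for all $t\ge t_0$ and satisfies
\begin{equation}\label{est}
\|x(t)-x^*\|\le(1+C\eps^{1/m})\|x^0-x^*\|e^{-\lambda(t-t_0)}+C\Big(\eps\sqrt{\delta^2+(J^*)^2}\Big)^{1/m}.
\end{equation}
Apart from $\cD$ and the $v_{ik}$, the constants depend only on $\alpha_1,\beta,K_0,\theta,\lambda$. In particular:
\begin{itemize}
\item[(i)] if $\delta>0$, the $G_k$ are smooth and $x^*$ is globally practically exponentially stable, whatever the value of $J^*$;
\item[(ii)] if $\delta=0$, the same $\bar\eps$, $\lambda$ and $C$ serve all $J^*\ge0$, and the residual term equals $C(\eps J^*)^{1/m}$;
\item[(iii)] if $\delta=0$ and $J^*=0$, all $G_k\circ J$ vanish at $x^*$, and $x^*$ is uniformly globally exponentially stable in the sense of Lyapunov for each $\eps\in(0,\bar\eps]$.
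\end{itemize}
\end{theorem}

\begin{proof}
By A1.1), the derivatives of $J$ of orders $1,\dots,m-1$ vanish at $x^*$. Taylor's formula and A1.3) then give $\|D^kJ(x)\|\le K_0\|x-x^*\|^{m-k}$ for $1\le k\le m$. Furthermore,
\begin{equation}\label{lower}
\alpha_1\|x-x^*\|^m\le J(x)-J^*\le|J(x)|+\theta\delta\le(1+\theta)w^m .
\end{equation}
Hence $w>0$ away from $x^*$, and~\eqref{growth} holds with $N=m$ and a constant $K$ determined by $m,\alpha_1,K_0,\theta$.

By~\eqref{explicit}, $-\cD J$ is a sum of balanced brackets of length $m$; where $w=0$, both sides vanish. By A1.2), its trajectories satisfy $\frac{d}{dt}\|\bar x-x^*\|^2\le-2\beta\|\bar x-x^*\|^2$. Lemma~\ref{lem:transfer} with $M=1$ gives~\eqref{est}. For (i), take $\theta=\max\{0,-J^*/\delta\}$. For (ii) and (iii), take $\theta=0$.
\end{proof}

\begin{remark}
No global hypothesis is needed for a semi-global conclusion. Suppose that $J$ is of class $C^m$ and satisfies A1.1) and A1.2) only in a domain containing the ball $\|x-x^*\|\le R$. Then A1.3) holds on this ball, and the LBS leaves the ball invariant. The estimates above use the trajectory only up to the current time, so they remain valid until it first reaches the boundary. Consequently, \eqref{est} holds for all $t\ge t_0$ whenever its right-hand side at $t=t_0$ is less than $R$. Under the hypotheses of~\cite[Theorem~1]{GE25} on the cost, system~\eqref{main} thus has the stability property asserted there if $\delta>0$, and converges exactly if $\delta=J^*=0$.
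\end{remark}

\begin{remark}\label{rem:nec}
The prior information used in (iii) is needed in the following sense. Consider any law $\dot x=u(t,J(x))$.

If $x^*$ is an equilibrium for the cost $J+c$ with $c>0$, then $u(t,J^*+c)=0$ for almost all $t$. Every point of $\{J=J^*+c\}$ is then an equilibrium for the cost $J$. So no such law makes $x^*$ globally asymptotically stable for both costs.

Next, suppose that the closed loop for $J=\|x\|^m$ vanishes at $0$ and is globally Lipschitz, uniformly in $t$. Then $\|u(t,z)\|\le Cz^{1/m}$ for $z\ge0$, and the cost $\|x\|^{m'}$ gives $\|\dot x\|\le C\|x\|^{m'/m}$. This excludes exponential convergence near $0$ if $m'>m$, and a global exponential estimate if $m'<m$.
\end{remark}

\subsection{Limits of single-bracket designs}
Since the cost is unknown, relation~\eqref{single} has to hold for every cost in the admissible class. For $m=2$, it has a large family of solutions~\cite{GZE18}. For $m\ge4$, the last generating function is almost completely determined.

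\begin{theorem}\label{thm:rigid}
Let $n=1$, $m\ge4$, $\cD=d^{m-1}/dx^{m-1}$ and $c>0$.
\begin{itemize}
\item[(i)] Let $g_1,\dots,g_m\in C^m((0,a);\R)$. Suppose that~\eqref{single} holds on $\{0<J<a\}$ for every $J$ satisfying Assumption~\ref{as1} with $J^*=0$. Then $g_m$ has no zeros and $g_m^{-2}$ is affine. In particular, $g_m(z)$ does not tend to $0$ as $z\downarrow0$.
\item[(ii)] Let $g_1,g_2\in C^m(\R;\R)$ and $g_2=\dots=g_m$. Suppose that~\eqref{single} holds for every $J$ satisfying Assumption~\ref{as1}. Then $g_2$ is constant, and $g_1$ is affine and nonconstant. For $J=x^m$ and any continuous dithers with $u_1\not\equiv0$, the system $\dot x=g_1(J)u_1+g_2(J)u_2$ has solutions that escape in finite time.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $k=m-1$, which is odd and at least $3$, and fix $z\in(0,a)$. At a point where $J=z$, both sides of~\eqref{single} are polynomials in $J',\dots,J^{(k)}$ whose coefficients depend only on $z$. The cost $x^m+\psi(x)$ satisfies Assumption~\ref{as1} if $\psi$ is supported in a fixed small neighborhood of $z^{1/m}$ and has small $C^m$ norm. With $\psi(z^{1/m})=0$, the first $k$ derivatives of these costs at $z^{1/m}$ fill a set with nonempty interior. The two polynomials therefore coincide, and~\eqref{single} holds for every smooth $J$ with values in $(0,a)$.

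Write $g=g_m$, and let $B$ be the bracket of the first $m-1$ fields. It depends only on $J,\dots,J^{(k-1)}$, and~\eqref{single} reads
\[
B\,g'(J)J'-g(J)\frac{dB}{dx}=-cJ^{(k)} .
\]
At a zero of $g$, the left-hand side would not depend on $J^{(k)}$. Hence $g$ has no zeros. With $h=g^{-2}$, we obtain
\[
\frac{d}{dx}\frac{B}{g(J)}=c\,h(J)J^{(k)} .
\]
Insert $J=z+s\varphi$, where $\varphi(x)=\cos x+\sin2x$ and $s$ is small. Since $B/g(J)$ is $2\pi$-periodic, $\int_0^{2\pi}h(z+s\varphi)\varphi^{(k)}dx=0$. Two differentiations at $s=0$ give $h''(z)\int_0^{2\pi}\varphi^2\varphi^{(k)}dx=0$. Now
\[
\varphi^2=1+\sin x+\tfrac12\cos2x+\sin3x-\tfrac12\cos4x,\qquad
\varphi^{(k)}=\pm(2^k\cos2x-\sin x),
\]
so the last integral equals $\pm\pi(2^{k-1}-1)\ne0$. Thus $h''=0$. In particular, $h$ is bounded near $0$, and $|g|$ is bounded away from zero there.

(ii) Adding constants to the cost, we see from (i) that $g_2^{-2}$ is affine and positive on all of $\R$. Hence $g_2$ is a constant $b\neq0$. Relation~\eqref{single} becomes $b^k(g_1\circ J)^{(k)}=cJ^{(k)}$, and the coefficient of $J^{(k)}$ gives $g_1'=c/b^k$. For $J=x^m$, the system is
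\[
\dot x=\big(cb^{-k}x^m+g_1(0)\big)u_1(t)+b\,u_2(t).
\]
Take a compact interval on which $u_1\neq0$. There, all sufficiently large $x$ with the sign of $b^{-k}u_1$ satisfy $\frac{d}{dt}|x|\ge c'|x|^m$ for some $c'>0$. A sufficiently large initial value of this sign therefore escapes before the interval ends.
\end{proof}

\subsection{Cost functions without the sign condition}
Lemma~\ref{lem:transfer} applies to any sum of balanced brackets. These sums can be described completely.

\begin{theorem}\label{thm:all}
For every $k\ge0$, the finite sums of balanced brackets of length $k+1$ are exactly the vector fields with components in $\cP_k^{k+1}$.
\end{theorem}

\begin{proof}
One inclusion follows from~\eqref{rules}. For the other, let $\cB_k^\mu$ be the span of the brackets of length $k+1$ with entries $a_r(J)e_{i_r}$, where $a_r\in S^{\mu_r}$ and $\sum_r\mu_r=\mu$. By Lemma~\ref{lem:bal}, it suffices to prove that
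\begin{equation}\label{claim}
Pe_i\in\cB_k^\mu\qquad\text{for all }i\text{ and all }P\in\cP_k^\mu\text{ with }\mu>k .
\end{equation}
We use induction on $k$. The case $k=0$ is the definition.

If $c\in S^{\mu-m}$ and $\mu>0$, then $\tilde c(z)=\int_0^zc(s)\,ds$ lies in $S^\mu$. Indeed, the integrand is bounded by $Cw(z)^{\mu-m}$ if $\mu\ge m$, and by $C|s|^{\mu/m-1}$ otherwise. The identity $c(J)(\partial_jJ)e_i=[e_j,\tilde c(J)e_i]$ therefore settles $k=1$.

Let $k\ge2$ and put $y=\int_0^Jw(s)^{1-m}ds\in\cP_0^1$. For $a\in S^{\mu'}$ we have $\partial_j(a(J))=(a'w^{m-1})(J)\,\partial_jy$, where $a'w^{m-1}\in S^{\mu'-1}$. Repeated use of this rule, starting from $a(z)=z$, writes each element of $\cP_k^\mu$ as a sum of monomials
\begin{equation}\label{mono}
c(J)\,\partial^{\sigma_1}y\cdots\partial^{\sigma_q}y,\qquad c\in S^{\mu-q},\quad|\sigma_r|\ge1,\quad\sum_r|\sigma_r|=k .
\end{equation}

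Let $Q=\partial^\sigma y$ with $0\le|\sigma|\le k-1$, and let $P\in\cP_{k-1-|\sigma|}^{\mu-1}$. Bracketing $ye_i$ with constant fields shows that $Qe_i\in\cB_{|\sigma|}^1$. Since $\mu-1>k-1$, the induction hypothesis gives $Pe_j\in\cB_{k-1-|\sigma|}^{\mu-1}$ and $PQe_j\in\cB_{k-1}^\mu$. Hence
\begin{equation}\label{skew}
P\big((\partial_jQ)e_i+(\partial_iQ)e_j\big)=[Pe_j,Qe_i]+[e_i,PQe_j]\in\cB_k^\mu .
\end{equation}

A monomial~\eqref{mono} contains either a derivative of order at least two or two first derivatives. Its product with a basis vector therefore belongs to a family of one of the forms
\[
T_{lji}=P\,(\partial_l\partial_j\partial^\sigma y)\,e_i,\quad P\in\cP_{k-2-|\sigma|}^{\mu-1},
\qquad\text{or}\qquad
T_{lji}=P_0\,(\partial_ly)(\partial_jy)\,e_i,\quad P_0\in\cP_{k-2}^{\mu-2},
\]
where $P$, $P_0$, $\sigma$ are fixed and $l,j,i$ range over $1,\dots,n$. Both families are symmetric in the first two indices. Modulo $\cB_k^\mu$, they are antisymmetric in the last two. This follows from~\eqref{skew}, with $Q=\partial_l\partial^\sigma y$ in the first case and with $Q=y$, $P=P_0\,\partial_ly$ in the second. The permutation argument familiar from the uniqueness of the Levi-Civita connection now gives, modulo $\cB_k^\mu$,
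\[
T_{lji}\equiv-T_{lij}=-T_{ilj}\equiv T_{ijl}=T_{jil}\equiv-T_{jli}=-T_{lji}.
\]
Thus $T_{lji}\in\cB_k^\mu$, which proves~\eqref{claim}.
\end{proof}

We apply this to the field
\[
F_\gamma=-w^{2-m}\nabla J-\gamma\nabla H,\qquad H=\sum_{|\sigma|=m-1}(\partial^\sigma J)^2,\qquad\gamma>0 .
\]
Its two terms have components in $\cP_1^2$ and $\cP_{2m-1}^{2m}$, respectively. By Theorem~\ref{thm:all}, $F_\gamma$ is a sum of balanced brackets of lengths $2$ and $2m$. We fix an associated ES system; its construction uses only $n,m,\gamma,\delta$.

\begin{assumption}\label{as2}
$J\in C^{2m}(\R^n;\R)$ satisfies A1.1), and there are $\kappa,K_0>0$ such that, on $\R^n$,
\[
\|\nabla J(x)\|\ge\kappa\|x-x^*\|^{m-1},\qquad
\|D^kJ(x)\|\le K_0(1+\|x-x^*\|)^{m-k},\quad k=m,\dots,2m .
\]
\end{assumption}

By Euler's identity, every positive definite homogeneous polynomial of degree $m$, convex or not, satisfies this assumption.

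\begin{theorem}\label{thm:nosign}
Let $J$ satisfy Assumption~\ref{as2}, and let $J^*\ge-\theta\delta$ and $\rho\le\bar\rho$ for some $\theta,\bar\rho\ge0$. There is $\bar\gamma>0$ such that, for each $\gamma\in(0,\bar\gamma]$, there are $\lambda,\bar\eps,C>0$ for which the ES system associated with $F_\gamma$ satisfies
\[
\|x(t)-x^*\|\le C\|x^0-x^*\|e^{-\lambda(t-t_0)}+C\eps^{1/(2m)}\rho
\]
for all $\eps\in(0,\bar\eps]$, $x^0\in\R^n$ and $t\ge t_0$. The constants, including $\bar\gamma$, may depend on the function $J-J^*$ and on $\theta,\bar\rho$, but not otherwise on $J^*$ or $\delta$.
\end{theorem}

\begin{proof}
Let $x^*=0$. Below, $c,C>0$ denote constants that depend only on $J-J^*$, $\theta$ and $\bar\rho$. The argument for~\eqref{lower} and the fact that $w(z)^m$ is $1$-Lipschitz give
\begin{equation}\label{wz}
\frac{z-J^*}{1+\theta}\le w(z)^m\le\bar\rho^{\,m}+\alpha_2\|x\|^m\qquad\text{for }J^*\le z\le J(x).
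\end{equation}
As in the proof of Theorem~\ref{thm:main}, $w>0$ away from $0$ and~\eqref{growth} holds for $k\le m$. For $m<k\le2m$, it follows from Assumption~\ref{as2} and $w\le C(1+\|x\|)$. By Lemma~\ref{lem:transfer} with $N=2m$, it remains to prove that the LBS is globally exponentially stable with uniform constants.

Away from $0$ we have $F_\gamma=-\nabla V$, where
\[
V=U+\gamma H,\qquad U(x)=\int_{J^*}^{J(x)}w(z)^{2-m}\,dz .
\]
The first inequality in~\eqref{wz} gives $0\le U\le C(J-J^*)^{2/m}\le C\|x\|^2$. The bounds on $D^{m-1}J$ and $D^mJ$ give $H\le C\|x\|^2$ and $\|\nabla H\|\le C\|x\|$.

Let $p$ be the Taylor polynomial of degree $m$ of $J-J^*$ at $0$. By A1.1), it is homogeneous and $p(x)\ge\alpha_1\|x\|^m$. The linear map $Ax=(\partial^\sigma p(x))_{|\sigma|=m-1}$ is injective, because $D^{m-1}p(x)[x,\dots,x]=m!\,p(x)$. As $x\to0$,
\[
H=\|Ax\|^2+o(\|x\|^2),\quad x^T\nabla H=2\|Ax\|^2+o(\|x\|^2),\quad x^T\nabla J=m\,p(x)+o(\|x\|^m).
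\]
So there is $r_0>0$, depending only on $J-J^*$, such that $V\ge c\gamma\|x\|^2$ and $x^T\nabla V\ge c\gamma\|x\|^2$ for $0<\|x\|\le r_0$.

For $\|x\|\ge r_0$, the second inequality in~\eqref{wz} gives $w(z)\le C\|x\|$ on the interval of integration. Hence $U\ge c\|x\|^2$ and $\|\nabla U\|\ge c\|x\|$ there. Choose $\bar\gamma\le1$ so that $\bar\gamma\|\nabla H\|\le\frac12\|\nabla U\|$ in this region. For $\gamma\le\bar\gamma$ and all $x\ne0$, we then have
\[
c\gamma\|x\|^2\le V\le C\|x\|^2,\qquad\|\nabla V\|\ge c\gamma\|x\| .
\]
Along the LBS, $\dot V=-\|\nabla V\|^2\le-c\gamma^2V$, which gives the required estimate.
\end{proof}

\begin{remark}
For $\delta=J^*=0$, the first term of $F_\gamma$ is the rescaled gradient of~\cite{GZE18}, and it suffices by itself. If $m\ge4$ and $\rho>0$, however small, that term is $O(\|x-x^*\|^{m-1})$ near $x^*$, and its flow is no longer exponentially stable. The term $\gamma\nabla H$ keeps the rate bounded away from zero, uniformly over the admissible errors in the minimal value.
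\end{remark}

\section{Examples}
Let $n=2$, $m=4$ and $\cD=(\partial_1^3,\partial_2^3)^T$. Consider first
\[
J_1(x)=(x_1^2-x_2^2)^2+10^{-3}h(\|x\|^2),\qquad h(s)=s^2(1+50e^{-s}).
\]
Conditions A1.1) and A1.3) hold with $x^*=0$ and $J^*=0$. With $s=\|x\|^2$,
\[
x^T\cD J_1=24s+10^{-3}\big(12s\,h''(s)+8(x_1^4+x_2^4)\,h'''(s)\big),
\]
where $h''=2+50e^{-s}(s^2-4s+2)$ and $h'''=-50e^{-s}(s^2-6s+6)$. From $s^je^{-s}\le j!$ we get $|h''|\le402$ and $s|h'''|\le1200$. Hence A1.2) holds with $\beta=9$.

On the other hand, $h'(3)<0<h'(4)$, so the analytic function $h$ has a strict local minimum at some $s_0\in(3,4)$. The four points $(\pm\sqrt{s_0/2},\pm\sqrt{s_0/2})$ are then strict local minima of $J_1$. Every bracket $[a(J_1)e_i,b(J_1)e_j]$ with differentiable $a,b$ vanishes at these points. They are therefore equilibria of every LBS formed from first-order brackets, whatever the gains and generating functions. The design of~\cite{GE26a} gives semi-global practical stability for $J_1$. By Theorem~\ref{thm:main}(iii), for any $\lambda\in(0,9)$ and sufficiently small fixed $\eps$, every solution of~\eqref{main} with $\delta=0$ converges to the global minimizer at rate $\lambda$.

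Next, consider the positive definite form
\[
J_2(x)=x_1^2(x_1+3x_2)^2+x_2^2(x_2+3x_1)^2 .
\]
Here $\cD J_2=(24x_1+36x_2,\ 36x_1+24x_2)^T$, so the LBS of~\cite{GE26a} is a saddle with eigenvalues $-60$ and $12$. Theorem~\ref{thm:nosign} applies nevertheless. With $\delta>0$ and $\gamma$ small enough, it gives global practical exponential stability for $J_2$ plus any given constant.

\section{Conclusions \& Future Work}
Interpolation in a complex exponent rewrites the high-order brackets used in ES as sums of brackets whose entries all have the size of the $m$-th root of the cost. Under Assumption~\ref{as1}, with $m$ known, the resulting closed loop is globally Lipschitz. The semi-global estimate of~\cite{GE25,GE26a} becomes global, and its residual term disappears when the minimal value is known. For $m\ge4$, the single-bracket relation~\eqref{single} cannot provide the vanishing amplitudes behind this result.

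The construction has a price. It uses $2mn$ inputs, the number of moves per period grows exponentially with $m$, and we have not tried to obtain a practical value of $\bar\eps$. Economical sinusoidal dithers for~\eqref{explicit} and the effect of measurement noise remain to be studied. Costs of unknown degree are not covered either. By Remark~\ref{rem:nec}, global exponential stability for several degrees at once would require closed loops that are not globally Lipschitz, or a controller with memory.

\end{document}
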